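# HOW MANY CONFOUNDERS CAN BE BALANCED? MINIMAX DOSE–RESPONSE ESTIMATION WITH ReLU DISCRIMINATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balancing weights can estimate an average dose–response function (ADRF) at the rate of a randomized trial when the number $d$ of confounders is fixed. We determine how large $d$ may be for the response surfaces that ReLU discriminators control, namely norm-bounded shallow ReLU networks. We assume unconfoundedness, strict overlap, bounded outcomes, and covariates with Gaussian-dominated one-dimensional marginals. The response surface is twice differentiable in the dose. The generalized propensity score is $\beta$-Hölder in the dose and need not be smooth in the covariates. Smoothness constants may vary across units, subject to a moment bound. For all $d\le n^{1/4}$, we find the minimax risk of estimating the ADRF uniformly on a trimmed dose range, and of estimating its maximum, up to constants free of $n$ and $d$. There is a phase transition at $\beta=8/9$. For $\beta\le 8/9$, the randomized-trial rate is attainable if and only if $d=O\{(\log n/\log\log n)^{5/2}\}$. For $\beta>8/9$, it is attainable if and only if $d=O\{n^{\rho}(\log n)^{1-\rho}\}$, where $\rho=(9\beta-8)/(45\beta+10)$. The lower bounds apply to all estimators, and estimators based on ReLU balancing attain them.

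## 1 INTRODUCTION

When a continuous treatment is randomized, the ADRF is a univariate regression function. If it has two derivatives, its optimal uniform estimation rate is $(\log n/n)^{2/5}$ (Stone, 1982), however many covariates there are. Weighting methods aim to recover this accuracy from observational data.

Huling et al. (2024) obtain the unconfounded pointwise rate with distance covariance weights. Anonymous (2026) propose CBSupIPM, which minimizes the worst integral probability metric (IPM) over doses, and obtain the uniform rate up to logarithms when the response surface and the ideal weight function are smooth enough. Their discriminators are single ReLU neurons, introduced by Park et al. (2025) for use in high dimension. These ADRF guarantees treat the dimension as fixed. They leave open how many confounders can be adjusted for at no cost in rate, and what smoothness of the ideal weights in the dose contributes.

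In this paper, we answer both questions for the model of Section 2.1 and $d\le n^{1/4}$. Our contributions are as follows. First, we show that the minimax risk for the ADRF and for its maximum has order

$$\Big(\frac{\log n}{n}\Big)^{2/5}+\Big(\frac{D}{n}\Big)^{r_\beta},\qquad r_\beta=\max\Big\{\frac25,\ \frac{9\beta+2}{18\beta+9}\Big\},$$

where $D\le d$ is the explicit effective dimension (2). There is no logarithmic gap. Second, we obtain the exact order of the number of confounders that an observational study can afford. It is polylogarithmic in $n$ for $\beta\le8/9$ and polynomial for $\beta>8/9$. Third, we construct an optimal estimator for each phase. Below the transition, outcome-free nonnegative weights suffice. Above it, we balance sequentially on a wider dose window and add a regression adjustment. Finally, we give the corresponding rate at a dose with positive probability, which covers binary treatments.

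## 2 PRELIMINARIES

### 2.1 Notation and assumptions

We observe i.i.d. copies of $(X,T,Y)$, where $X\in\mathbb R^d$, $T\in[0,1]$, and $Y=Y^T$. Let $f^*(x,t)=\mathbb E[Y^t\mid X=x]$ be the response surface, $\mu(t)=\mathbb Ef^*(X,t)$ the ADRF, and $\pi(t\mid x)$ the conditional treatment density. Write $\ell=\log n$ and $\mathcal T_n=[1/\ell,1-1/\ell]$. We use $\mathbb P_n$ for sample averages and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

The discriminator class is

$$\mathcal F=\{1\}\cup\{x\mapsto(\theta^\top x-b)_+:\ \|\theta\|=1,\ b\ge0\}.$$

Let $\mathcal V$ be the pointwise closure of the convex hull of $\pm\mathcal F$. It consists of shallow ReLU networks of any width with total outer weight at most one. For $z\in\mathbb R^n$, put

$$\|z\|_{\mathcal F}=\sup_{g\in\mathcal F}\Big|\frac1n\sum_i z_ig(X_i)\Big|=\sup_{g\in\mathcal V}\frac1n\sum_i z_ig(X_i).\tag{1}$$

Thus $\|w-1\|_{\mathcal F}$ is the ReLU IPM between the $w$-weighted and unweighted samples.

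Fix $\beta\ge0$ and $\Lambda\ge3$. The model $\mathcal P_\beta$ consists of the laws satisfying the following conditions.

**Assumption 2.1** (Unconfoundedness). For every $t$, $Y^t\perp\!\!\!\perp T\mid X$ and $|Y^t|\le1$.

**Assumption 2.2** (Covariates). For every unit vector $\theta$, $\theta^\top X$ has a density bounded by $\Lambda e^{-u^2/\Lambda^2}$.

**Assumption 2.3** (Overlap). $\Lambda^{-1}\le\pi(t\mid x)\le\Lambda$.

**Assumption 2.4** (Response surface). $f^*(\cdot,t)\in\Lambda\mathcal V$ for every $t$.

**Assumption 2.5** (Dose smoothness). There is a function $M$ with $\|M(X)\|_{16}\le\Lambda$ such that $|\partial_t^2f^*(x,t)|\le M(x)$. If $\beta>0$, then also, with $j=\lceil\beta\rceil-1$,

$$|\partial_t^j\pi(t\mid x)-\partial_t^j\pi(t'\mid x)|\le M(x)|t-t'|^{\beta-j}.$$

Assumption 2.2 holds for $N(0,I_d)$ and, for a suitable absolute $\Lambda$, for the uniform law on $[-1,1]^d$. We keep the covariates on this standardized scale. Shrinking Gaussian covariates by $\sqrt d$ would force every member of $\mathcal V$ to have variance at most $1/d$.

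Constants, including those in $\lesssim$ and $\asymp$, depend only on $(\beta,\Lambda)$. **Throughout, $n\ge n_0(\beta,\Lambda)$ and $1\le d\le n^{1/4}$.**

### 2.2 Effective dimension

Define

$$k=\frac{\log n}{\log(2+d/\log n)},\qquad D=\frac{d\,\log(1+k)}{k^{3/2}}.\tag{2}$$

Then $1\le k\lesssim\ell$ and $D\le d$, and $D$ increases with $d$. The formula reflects three facts used in the proofs. Polynomials of degree up to a small multiple of $k$ can be balanced at negligible cost. What remains of a ReLU neuron has squared norm of order at most $k^{-3/2}$. The set of these remainders has entropy of order at most $d\log(1+k)$.

### 2.3 Review of related methods

Doubly robust ADRF estimators are developed by Kennedy et al. (2017) and Colangelo & Lee (2020). Bonvini & Kennedy (2022) obtain faster rates over Hölder classes in fixed dimension. Kim & Wang (2026) give upper and lower bounds in terms of sample size and overlap for kernel models. For discrete treatments, Chen et al. (2024) prove efficiency of neural network estimators over a different, Barron-type class with at most logarithmically many confounders. Their growth condition is sufficient, whereas ours are necessary and sufficient. That an unknown propensity score can be costly in high dimension goes back to Robins & Ritov (1997).

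Our proofs build on several earlier ideas. Hirshberg & Wager (2021) bound optimal imbalance through duality and localized complexity, and we use the offset symmetrization of Liang et al. (2015). Our sequential weights adapt the relaxation method of Rakhlin et al. (2012). Perturbing both nuisance functions in a common direction follows Robins et al. (2009). Hiding that direction in a sparse mixture follows Cai & Guo (2017) and Bradic et al. (2019). Ridge functions without low-degree components, placed in nearly orthogonal directions, appear in Klusowski & Barron (2017) and Diakonikolas et al. (2017).

## 3 COVARIATE BALANCING USING THE ReLU IPM

Given a bandwidth $h$, let $\mathcal G$ be an equally spaced grid of $\mathcal T_n$ that contains both endpoints and has spacing in $[h/2,h]$. Each estimator is computed on $\mathcal G$, clipped to $[-1,1]$, and interpolated linearly. Minimizers are chosen measurably.

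### 3.1 Local balancing

For $t\in\mathcal G$, let $U_i=(T_i-t)/h$ and

$$\Delta_t(w)=\|w-1\|_{\mathcal F}+\|(w_iU_i)_i\|_{\mathcal F}.$$

Let $\widehat w(t)$ minimize $\Delta_t$ subject to $0\le w_i\le2\Lambda h^{-1}\mathbf 1\{|U_i|\le1\}$, and set

$$\widehat\mu_{\rm loc}(t)=\frac1n\sum_i\widehat w_i(t)Y_i.\tag{3}$$

These weights minimize $\max_t\Delta_t$, in the spirit of CBSupIPM. Unlike that method, we optimize over weight vectors instead of network scores. We also add the second term of $\Delta_t$, which removes the first-order smoothing bias.

**Proposition 3.1.** *Under Assumptions 2.2 and 2.3, if $n^{-1/5}\le h\le1/\ell$, then with probability at least $1-C/n$,*

$$\max_{t\in\mathcal G}\Delta_t(\widehat w(t))\lesssim\sqrt{\frac{D+\log n}{nh}}.$$

Appendix A.3 proves this bound. The usual argument, which evaluates the objective at the ideal weights, gives $d$ in place of $D$. In (3) we take $h=\{(D+\ell)/n\}^{1/5}$.

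### 3.2 Sequential balancing on a wider window

Suppose $\beta>8/9$. Put $\bar\delta=(d+\ell)/n$ and

$$h=(\ell/n)^{1/5},\qquad h_1=\bar\delta^{1/9},\qquad h_2=\bar\delta^{5/(18\beta+9)},$$

so that $h\le\min(h_1,h_2)$. Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $K_h=h^{-1}K(\cdot/h)$. Split the data in halves. We write $n$ for the size of each half, which affects only constants. Fix $t\in\mathcal G$.

**Regression.** On the first half, fit $g_0(X_i)+h_1^{-1}(T_i-t)g_1(X_i)$ to $Y_i$ by least squares over $g_0,g_1\in\Lambda\mathcal V$, using the units with $|T_i-t|\le h_1$. Call the result $(\widehat g_0,\widehat g_1)$.

**Weights.** On the second half, let $V_i=K_{h_2}(T_i-t)$ and $A=8\Lambda^2\|K\|_\infty$. Introduce auxiliary variables $Z_i=A\epsilon_i+A\epsilon_i'B_i/h_2$, where $\epsilon_i,\epsilon_i'$ are random signs, $B_i\sim\mathrm{Bernoulli}(h_2)$, and all are independent. Having defined $z_j=w_jV_j-1$ for $j<i$, let

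$$\Psi_i(v)=\mathbb E_{\rm aux}\big\|(z_1,\dots,z_{i-1},\ v+A\epsilon_i'B_i/h_2,\ Z_{i+1},\dots,Z_n)\big\|_{\mathcal F}^{\ell}.$$

Set $w_i=2\Lambda$ if $\Psi_i(A)\le\Psi_i(-A)$, and $w_i=0$ otherwise.

**Estimator.** On the second half, compute

$$\widehat\mu_{\rm seq}(t)=\frac1n\sum_i\Big[\widehat g_0(X_i)+w_iK_h(T_i-t)\Big\{Y_i-\widehat g_0(X_i)-\frac{T_i-t}{h_1}\widehat g_1(X_i)\Big\}\Big].\tag{4}$$

A unit's weight does not depend on its own dose. This is what allows balance achieved at bandwidth $h_2$ to be used at the smaller bandwidth $h$.

## 4 MINIMAX RATES FOR THE ADRF AND ITS MAXIMUM

**Theorem 4.1** (Minimax rate in growing dimension). *Fix $\beta\ge0$ and $\Lambda\ge3$. For $n\ge n_0$ and $1\le d\le n^{1/4}$,*

$$\inf_{\widehat\mu}\sup_{\mathcal P_\beta}\mathbb E\|\widehat\mu-\mu\|_{L_\infty(\mathcal T_n)}\ \asymp\ \inf_{\widehat m}\sup_{\mathcal P_\beta}\mathbb E\Big|\widehat m-\max_{\mathcal T_n}\mu\Big|\ \asymp\ \Big(\frac{\log n}{n}\Big)^{2/5}+\Big(\frac Dn\Big)^{r_\beta}.$$

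*The infima are over all estimators. The rate is attained by (3) when $\beta\le8/9$ and by (4) when $\beta>8/9$. The lower bounds hold even when $X\sim N(0,I_d)$ is known.*

Appendices A and B prove the upper and lower bounds.

**Corollary 4.2** (Affordable number of confounders). *Along any sequence with $d\le n^{1/4}$, these minimax risks are $O\{(\log n/n)^{2/5}\}$ if and only if*

$$d=\begin{cases}O\big\{(\log n/\log\log n)^{5/2}\big\},&\beta\le8/9,\\[3pt] O\big\{n^{\rho}(\log n)^{1-\rho}\big\},\quad\rho=\dfrac{9\beta-8}{45\beta+10},&\beta>8/9.\end{cases}$$

**Remark.** Dose smoothness of the propensity score up to order $8/9$ does not improve the rate at all. At $\beta=1$, we have $r_\beta=11/27$ and $\rho=1/55$. At $\beta=2$, we have $r_\beta=4/9$ and $\rho=1/10$. For every $\beta$, we have $\rho<1/5$.

The value $8/9$ can be read from the error decomposition. With $\delta=D/n$, the regression step has error $\delta^{2/9}$. Balancing at bandwidth $h_2$ leaves an imbalance $(\delta/h_2)^{1/2}$ and a product bias $h_2^\beta\delta^{2/9}$. Their optimized sum improves on $\delta^{2/5}$ exactly when $\beta/5+2/9>2/5$.

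Exposures such as smoking often have an atom at zero. The same effective dimension governs that dose.

**Theorem 4.3** (A dose with positive probability). *Let $d\le n^{1/4}$. Over the laws satisfying Assumptions 2.1 and 2.2, $f^*(\cdot,0)\in\Lambda\mathcal V$, and $\pi_0(x):=\mathbb P(T=0\mid X=x)\ge1/\Lambda$,*

$$\inf_{\widehat\mu}\sup\mathbb E|\widehat\mu(0)-\mu(0)|\asymp\sqrt{(1+D)/n}.$$

*The rate is unchanged if the ideal weight $1/\pi_0$ is also required to lie in $\Lambda\mathcal V$. In particular, root-$n$ estimation is possible if and only if $d=O\{(\log n)^{3/2}/(\log\log n)^{5/2}\}$.*

Appendix C proves Corollary 4.2 and Theorem 4.3.

## 5 DISCUSSION

**Contribution.** For response surfaces controlled by the ReLU IPM, we have determined the statistical cost of confounding as a function of sample size, dimension, and dose smoothness of the propensity score. This gives a necessary and sufficient condition, within the model, for an observational study to match the rate of a randomized trial.

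**Limitation.** The results cover $d\le n^{1/4}$ and a fixed network norm. The estimators use $\beta$ and $\Lambda$, and we neither claim that they are computable in polynomial time nor evaluate them numerically. The lower bound in Theorem 4.1 uses the freedom in Assumption 2.5 for $M$ to be unbounded. It is also not claimed for models that restrict how the propensity score depends on the covariates, as that of Anonymous (2026) does.

## A PROOFS OF THE UPPER BOUNDS

In all appendices, $\xi,\xi_i$ are independent standard normal variables with density $\varphi$, and $\epsilon_i$ are independent random signs. The $H_j$ are the Hermite polynomials, orthonormal under $\varphi$.

### A.1 Reductions

A net argument gives $\mathbb P(\|X\|>R)\le n^{-2}$ for $R=C\sqrt{d+\ell}$. Markov's inequality gives $\mathbb P(M(X)>n^{1/8})\lesssim n^{-2}$. Conditioning $X$ to avoid these events changes the sample law by $O(1/n)$ in total variation and changes $\mu$ by $O(n^{-2})$. It at most doubles the density and moment bounds. Since our estimators are bounded, we may assume throughout this appendix that

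$$\|X\|\le R,\qquad M(X)\le n^{1/8}.\tag{5}$$

Every $g\in\mathcal V$ satisfies $|g(X)|\le1+R$, $\|g(X)\|_4\lesssim1$, and $\mathbb P_ng^2\le1+\|\widehat\Sigma\|$, where $\widehat\Sigma=\mathbb P_nXX^\top$. The standard sub-Gaussian covariance bound gives $\mathbb E\|\widehat\Sigma\|\lesssim1$.

Linear interpolation costs $O(h^2)$, so it suffices to bound errors on $\mathcal G$. For variables $S_t$ indexed by $\mathcal G$ we use

$$\mathbb E\max_t|S_t|\le e\max_t\|S_t\|_\ell,\qquad\mathbb E\max_t|S_t-\mathbb ES_t|\le\Big(\sum_t\operatorname{Var}S_t\Big)^{1/2}.\tag{6}$$

For $h'\ge h\ge n^{-1/5}$, the second inequality yields

$$\mathbb E\max_t\mathbb P_n\frac{(1+M^2)\mathbf 1\{|T-t|\le h'\}}{h'}\lesssim1,\qquad\mathbb E\max_t|\mathbb P_nf^*(\cdot,t)-\mu(t)|\lesssim h^2.\tag{7}$$

Let $g_0^\circ$ and $g_1^\circ$ be half the sum and half the difference of $f^*(\cdot,t+h')$ and $f^*(\cdot,t-h')$. Both lie in $\Lambda\mathcal V$, and for $|u|\le1$,

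$$|f^*(\cdot,t+h'u)-g_0^\circ-ug_1^\circ|\le Mh'^2,\qquad|h'\partial_tf^*(\cdot,t)-g_1^\circ|\le Mh'^2.\tag{8}$$

### A.2 ReLU neurons modulo polynomials

For $C\ge1$, the function $\kappa\log\{C(1+(d+\ell)/\kappa)\}$ increases in $\kappa$. At $\kappa=c_0k$, with $c_0<1/2$, it is at most $C'c_0\log(1/c_0)\ell$ by (2). We can therefore fix $c_0$ so small that, for a given large $C$,

$$\{C(1+(d+\ell)/\kappa)\}^\kappa\le n^{1/100}\qquad\text{whenever }1\le\kappa\le c_0k.\tag{9}$$

**Lemma A.1.** *Let $0\le\kappa\le c_0k$ be an integer. To each $g\in\mathcal F$ one can assign a polynomial $q_g$ of degree at most $\kappa$ with the following property. Suppose $(X_i,\zeta_i)$ are i.i.d., $|\zeta_i|\lesssim1/h$, and $\mathbb E[\zeta_i^2\mid X_i]\lesssim1/h$, where $n^{-1/5}\le h\le1$. Then, for $1\le p\le\ell$,*

$$\Big\|\sup_{g\in\mathcal F}\Big|\frac1n\sum_i\xi_i\zeta_i(g-q_g)(X_i)\Big|\Big\|_p\lesssim(\kappa+1)^{-3/4}\sqrt{\frac{d\log(\kappa+2)+p}{nh}}.\tag{10}$$

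*Moreover,*

$$\big\|\,\|(\epsilon_i\zeta_i)_i\|_{\mathcal F}\big\|_\ell\lesssim\sqrt{(d+\ell)/(nh)}.\tag{11}$$

*Proof.* Since the ReLU is homogeneous, we may rescale $X$ by a constant so that its marginal densities are at most $Ce^{-2u^2}$. Write $b=1/v-1$ and $\sigma_v(u)=(u-b)_+$ for $v\in(0,1]$, with $\sigma_0=0$. Then $|\partial_v\sigma_v(u)|\le(1+|u|)^2$. Let $r_v$ be $\sigma_v$ minus its Hermite expansion through degree $\kappa$. This defines $q_g$.

For $j\ge2$, two integrations by parts give

$$\mathbb E\sigma_v(\xi)H_j(\xi)=\frac{\varphi(b)H_{j-2}(b)}{\sqrt{j(j-1)}}.$$

Fourier inversion and Stirling's formula give

$$\sup_b\varphi(b)|H_j(b)|\le\frac1{2\pi\sqrt{j!}}\int|u|^je^{-u^2/2}du\lesssim(j+1)^{-1/4}.$$

Summing the squared coefficients yields $\|r_v(\theta^\top X)\|_2\lesssim(\kappa+1)^{-3/4}$.

Put $\bar H=\max_{j\le\kappa}|H_j|$. Applying Cauchy–Schwarz to the truncated expansion gives, almost everywhere,

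$$|r_v|+|\partial_vr_v|\lesssim(\kappa+1)(1+|u|)^2\bar H(u),\qquad|\partial_ur_v|\lesssim(\kappa+1)\bar H(u).$$

Cramér's inequality $|H_j(u)|\le2e^{u^2/4}$ and Hölder's inequality now show that $(\theta,v)\mapsto r_v(\theta^\top X)$ is $C(\kappa+1)$-Lipschitz in $L_2$.

In supremum norm, this map is bounded by, and Lipschitz with constant,

$$B=C(\kappa+1)R^2\max_{|u|\le R}\bar H(u).$$

The identity $\sqrt{j!}\,H_j(u)=\mathbb E(u+i\xi)^j$ gives $\bar H(u)\le\{\sqrt e(1+|u|/\sqrt\kappa)\}^\kappa$ for $\kappa\ge1$. In that case (9) bounds both $\max_{|u|\le R}\bar H$ and $d+\ell$ by $n^{1/100}$. For $\kappa=0$, we have $\bar H=1$. In either case, $B\lesssim n^{1/4}$.

Chain along nets of the parameter set with radii $2^{-j}(\kappa+1)^{-2}$, $j\ge0$. With $N_j=d\{j+\log(\kappa+2)\}+p$, Bernstein's inequality bounds the left side of (10) by

$$C\sum_{j\ge0}2^{-j}\Big\{(\kappa+1)^{-3/4}\sqrt{\frac{N_j}{nh}}+\frac{BN_j}{nh}\Big\}.$$

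The second terms are absorbed by the first, because $B(\kappa+1)^{3/4}\sqrt{N_0}\lesssim n^{3/8}\ell\lesssim\sqrt{nh}$. This proves (10).

For (11), take $\kappa=0$. The $q_g$ are then bounded constants, whose contribution is controlled by Bernstein's inequality. Jensen's inequality passes from Gaussian multipliers to signs. ∎

### A.3 Proof of Proposition 3.1

Fix $t$ and let $W_i=\mathbf 1\{|U_i|\le1\}/\{2h\pi(T_i\mid X_i)\}$. Then $\mathbb E[W_i\mid X_i]=1$ and $\mathbb E[W_iU_i\mid X_i]=0$. Every vector with $0\le w_i\le2W_i$ is feasible. Let $\Delta^*$ be the minimum of $\Delta_t$ over these vectors. We show that

$$\|\Delta^*\|_p\lesssim\sqrt{(D+p)/(nh)},\qquad1\le p\le\ell.\tag{12}$$

Markov's inequality with $p=\ell$ and a union bound then give the proposition.

For $g_0,g_1\in\mathcal V$, write $\gamma_i=W_i\{g_0(X_i)+U_ig_1(X_i)\}$. By the finite-dimensional minimax theorem,

$$n\Delta^*=\sup_{g_0,g_1}\sum_i\{\mathbb E[\gamma_i\mid X_i]-2(\gamma_i)_+\}.$$

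Let $\lambda(v)=v+|v|/2$, and form $\gamma_i'$ from a conditionally independent copy of $T_i$ given $X_i$. The $i$th summand is the expectation over this copy of

$$\lambda(\gamma_i')-\lambda(\gamma_i)-(|\gamma_i'|+|\gamma_i|)/2.$$

We use the contraction principle in the form proved in Ledoux & Talagrand (1991, proof of Theorem 4.12). If $\lambda$ is $L$-Lipschitz and $\lambda(0)=0$, then replacing $\lambda(\gamma_i)$ by $L\gamma_i$ in $\sup_\gamma\{a(\gamma)+\sum_i\epsilon_i\lambda(\gamma_i)\}$ cannot decrease the expectation of a convex nondecreasing function of this supremum. Here $a$ is any bounded function.

Jensen's inequality, symmetrization, contraction, and Gaussian comparison give

$$\|n\Delta^*\|_p\le2\Big\|\sup\sum_i\{\epsilon_i\lambda(\gamma_i)-|\gamma_i|/2\}\Big\|_p\le\Big\|\sup\sum_i\{c_*\xi_i\gamma_i-|\gamma_i|\}\Big\|_p,$$

where $c_*=3\sqrt{\pi/2}<4$. All these suprema are nonnegative, since $0\in\mathcal V$.

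Take $\kappa=\lfloor c_0k\rfloor$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(W_i\{q_0(X_i)+U_iq_1(X_i)\})_i$, where $q_0,q_1$ are polynomials of degree at most $\kappa$. By (9), its rank is at most $2\binom{d+\kappa}{\kappa}\le2n^{1/100}$. Split the vector $\xi=(\xi_i)_i$ as $\Pi\xi+(I-\Pi)\xi$.

For the first part, the inequality $4|a|-1\le4a^2$ gives

$$\sum_i\{c_*(\Pi\xi)_i\gamma_i-|\gamma_i|\}\le4\|\Pi\xi\|^2\max_i|\gamma_i|\lesssim\|\Pi\xi\|^2R/h.$$

Its contribution to $\|\Delta^*\|_p$ is at most $C(n^{1/100}+p)R/(nh)\lesssim(nh)^{-1/2}$.

For the second part, $\sup\langle(I-\Pi)\xi,\gamma\rangle$ is a sum of two suprema of absolute values over $\mathcal F$, by (1). Neither changes when $g$ is replaced by $g-q_g$. Given the data, $\Pi\xi$ is centered and independent of $(I-\Pi)\xi$. By Jensen's inequality, replacing $(I-\Pi)\xi$ by $\xi$ can then only increase the $L_p$ norm. Apply (10) with $\zeta_i=W_i$ and $\zeta_i=W_iU_i$. Since $\kappa+1\asymp k$, this proves (12). ∎

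### A.4 Risk of the local estimator

Let $\varepsilon_i=Y_i-f^*(X_i,T_i)$. By (8) with $h'=h$,

$$|\widehat\mu_{\rm loc}(t)-\mathbb P_nf^*(\cdot,t)|\le\Lambda\Delta_t(\widehat w)+h^2\mathbb P_n\{(1+\widehat w)M\}+|\mathbb P_n\widehat w\varepsilon|.$$

Given all covariates and doses, the last average is sub-Gaussian with variance proxy $C(nh^2)^{-1}\mathbb P_n\mathbf 1\{|U|\le1\}$. Hence (6), (7), and (12) give

$$\mathbb E\|\widehat\mu_{\rm loc}-\mu\|_{L_\infty(\mathcal T_n)}\lesssim h^2+\sqrt{\frac{D+\ell}{nh}}\asymp\Big(\frac{D+\ell}n\Big)^{2/5}.$$

This is the upper bound for $\beta\le8/9$.

### A.5 Risk of the sequential estimator

**Step 1: balance.** Let $m_i=\mathbb E[V_i\mid X_i]$. Taylor expansion gives

$$|m_i-\pi(t\mid X_i)|\lesssim M(X_i)h_2^\beta.$$

Since $h_2^\beta\le\bar\delta^{8/45}\lesssim n^{-2/15}$, condition (5) implies $m_i\in[1/(2\Lambda),2\Lambda]$.

Condition on all covariates and on $T_1,\dots,T_{i-1}$. The variable $w_i(V_i-m_i)$ is centered, is bounded by $A/h_2$, and has absolute mean at most $A$. Spreading its values onto $\{0,\pm A/h_2\}$ while preserving conditional means shows that it is dominated in convex order by $A\epsilon_i'B_i/h_2$.

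Put $\Phi_i=\mathbb E_{\rm aux}\|(z_1,\dots,z_i,Z_{i+1},\dots,Z_n)\|_{\mathcal F}^\ell$. Then

$$\mathbb E[\Phi_i\mid\text{past}]\le\Psi_i(w_im_i-1)\le\tfrac12\{\Psi_i(A)+\Psi_i(-A)\}=\Phi_{i-1}.$$

For the middle inequality, note that the convex function $\Psi_i$ lies below its chord on $[-A,A]$. Our rule places $w_im_i-1$ in $[0,A]$ when the chord is nonincreasing, and in $[-A,0]$ otherwise.

Iterating gives $\mathbb E\|z\|_{\mathcal F}^\ell\le\mathbb E\|Z\|_{\mathcal F}^\ell$. The $Z_i$ are symmetric, with $|Z_i|\lesssim1/h_2$ and $\mathbb EZ_i^2\lesssim1/h_2$. By (11) and (6),

$$\mathbb E\max_t\|z\|_{\mathcal F}\lesssim\sqrt{\bar\delta/h_2}.\tag{13}$$

**Step 2: regression error.** Let $e_0=f^*(\cdot,t)-\widehat g_0$ and $e_1=h_1\partial_tf^*(\cdot,t)-\widehat g_1$. We claim that

$$\mathbb E\max_t\int M(|e_0|+|e_1|)\,d\mathbb P_X\lesssim h_1^2.\tag{14}$$

In this step, use the first half of the data, and put $U=(T-t)/h_1$ and $\zeta=\mathbf 1\{|U|\le1\}/h_1$. Take $g_j^\circ$ from (8) with $h'=h_1$, and let $v_j=\widehat g_j-g_j^\circ$. The basic least squares inequality gives

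$$\mathbb P_n\zeta(v_0+Uv_1)^2\lesssim\|\zeta\varepsilon\|_{\mathcal F}+\|\zeta U\varepsilon\|_{\mathcal F}+h_1^4\mathbb P_n\zeta M^2.$$

By symmetrization, (11), (6), and (7), the expected maximum of the right side is $O(\sqrt{\bar\delta/h_1}+h_1^4)=O(h_1^4)$.

The function $J(v)=\min(v^2,|v|)$ is 2-Lipschitz. Symmetrization, contraction, and (11) therefore give the same bound for

$$\mathbb E\max_t\sup_{v_0,v_1\in2\Lambda\mathcal V}|(\mathbb P_n-\mathbb P)\,\zeta J(v_0+Uv_1)|.$$

For each $x$, we have $|v_0+uv_1|\ge(|v_0|+|v_1|)/2$ on a subinterval of $[-1,1]$ of length $1/2$. Overlap now yields

$$\mathbb E\max_t\int J(|v_0|+|v_1|)\,d\mathbb P_X\lesssim h_1^4.$$

Use $v^2\le J(v)(1+|v|)$, Cauchy–Schwarz, and (8) to obtain (14).

**Step 3: decomposition.** Condition on the first half and on all covariates of the second half. Reveal the pairs $(T_i,Y_i)$ in order, so that $w_i$ is predictable. Let $\eta_i$ be the weighted residual in the $i$th summand of (4). For $|t'-t|\le h$,

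$$f^*(\cdot,t')-\widehat g_0-\frac{t'-t}{h_1}\widehat g_1=e_0+\frac{t'-t}{h_1}e_1+O(Mh^2).$$

The moment conditions on $K$ and the bound $h\le\min(h_1,h_2)$ give

$$\mathbb E[\eta_i\mid\text{past}]=w_im_ie_0(X_i)+O\big(M\{h_2^\beta(|e_0|+|e_1|)+h^2\}\big)(X_i).$$

Since $e_0\in2\Lambda\mathcal V$,

$$|\widehat\mu_{\rm seq}(t)-\mathbb P_nf^*(\cdot,t)|\lesssim\|z\|_{\mathcal F}+h_2^\beta\mathbb P_nM(|e_0|+|e_1|)+h^2\mathbb P_nM+|S_t|,$$

where $S_t$ is the average of the martingale differences

$$\eta_i-\mathbb E[\eta_i\mid\text{past}]-w_i(V_i-m_i)e_0(X_i).$$

These differences are $O(R/h)$, and their conditional variances sum to $O\{n(1+\|\widehat\Sigma\|)/h\}$. Freedman's inequality gives

$$\mathbb E\max_t|S_t|\lesssim\sqrt{\ell/(nh)}+R\ell/(nh)\lesssim h^2.$$

By independence of the halves and (6), replacing $\mathbb P_X$ by $\mathbb P_n$ in (14) costs $O\{(nh)^{-1/2}\}$. Combining this with (13) and (7),

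$$\mathbb E\|\widehat\mu_{\rm seq}-\mu\|_{L_\infty(\mathcal T_n)}\lesssim h^2+\sqrt{\bar\delta/h_2}+h_2^\beta h_1^2\asymp(\ell/n)^{2/5}+\bar\delta^{\,r_\beta}.$$

Note that $\rho=1-2/(5r_\beta)>0$. If $d\le n^{\rho/2}$, the last term is negligible. Otherwise $k\asymp1$, so $\bar\delta\asymp D/n$. This proves the upper bound for $\beta>8/9$.

In both phases, the error of $\max_{\mathcal T_n}\widehat\mu$ is at most the uniform error. ∎

## B PROOFS OF THE LOWER BOUNDS

It suffices to bound the risk for the maximum. We take $X\sim N(0,I_d)$ and $Y^t=\operatorname{sign}\{f^*(X,t)-V\}$, with $V$ uniform on $[-1,1]$ and independent of $(X,T)$.

We use Le Cam's bound. If the target is zero under one law and equals $a$ throughout a mixture, and the two sample laws are within total variation $1/2$, then the minimax absolute risk is at least $a/8$.

### B.1 A ridge function without low-degree components

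**Lemma B.1.** *For every integer $\kappa$ at least an absolute constant $\kappa_0$, there is an odd function $\phi$, orthogonal under $\varphi$ to all polynomials of degree less than $\kappa$, such that*

$$\mathbb E\phi(\xi)^2=1,\qquad\int\phi^2du\lesssim1,\qquad\|\phi\|_\infty\lesssim\kappa^{1/4},$$

*and $\phi(\theta^\top\cdot)\in C\kappa^{3/4}\mathcal V$ for every unit vector $\theta$.*

*Proof.* Fix a nonzero smooth $\chi$ supported in $[1,2]$, and let

$$\phi_0(u)=\int\chi(v)\sin(6\sqrt\kappa\,vu)\,dv.$$

This is a dilation of a fixed odd Schwartz function. Hence $\|\phi_0\|_\infty\lesssim1$, $\mathbb E\phi_0(\xi)^2\asymp\int\phi_0^2\asymp\kappa^{-1/2}$, and $\int|\phi_0''|\lesssim\kappa^{1/2}$.

Let $\psi_j(u)=H_j(\sqrt2u)e^{-u^2/2}$. These Hermite functions satisfy

$$\sqrt2\,\mathbb E\psi_j(\xi)H_l(\sqrt2\xi)=\mathbf 1\{j=l\},\qquad\mathbb Ee^{iv\xi}H_j(\sqrt2\xi)=i^j\psi_j(v),\qquad\psi_j''=(u^2-2j-1)\psi_j.$$

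Cauchy's estimate for the Hermite generating function, on a circle of radius $\sqrt\kappa$, gives

$$|\psi_j(u)|\le\exp\{3\kappa/2-(|u|-\sqrt{2\kappa})^2/2\},\qquad j\le\kappa.$$

Set $c_j=\sqrt2\,\mathbb E\phi_0(\xi)H_j(\sqrt2\xi)$. All frequencies of $\phi_0$ are at least $6\sqrt\kappa$, so $|c_j|\lesssim e^{-9\kappa}$ for $j\le\kappa$. Also $c_j=0$ for even $j$.

The odd function $\phi_0-\sum_{j<\kappa}c_j\psi_j$ is orthogonal to every $H_l(\sqrt2\,\cdot)$ with $l<\kappa$, and hence to all polynomials of degree less than $\kappa$. The correction is $O(e^{-7\kappa})$ in supremum norm, in $L_2(du)$, and in the $L_1(du)$ norm of its second derivative. Normalizing gives the first three claims and $\int|\phi''|\lesssim\kappa^{3/4}$.

Finally, $|\phi'(0)|\le\int|\phi''|$, and

$$\phi(u)=\phi'(0)\{u_+-(-u)_+\}+\int_0^\infty\phi''(b)\{(u-b)_+-(-u-b)_+\}\,db.\qquad∎$$

### B.2 An undetectable confounder

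In this subsection assume $D\ge1$. By (2), this forces $d\ge\ell^{5/4}$ for large $n$. Put

$$\tau=(\ell/d)^{1/4},\qquad\kappa=\max(\lceil30k\rceil,\kappa_0).$$

For large $n$, we have $\log\{1/(2\tau)\}\ge\frac15\log(2+d/\ell)$. Therefore

$$(2\tau)^{\kappa/2}\le n^{-3},\qquad\tau^2d/\ell\to\infty.\tag{15}$$

Let $n^{3/10}\le s\le n^{3/5}$, and draw $\Theta=(\theta_1,\dots,\theta_s)$ independently and uniformly from the unit sphere. With $\phi$ from Lemma B.1, define

$$\phi_j(x)=\phi(\theta_j^\top x),\qquad G=s^{-1/2}\sum_j\phi_j.$$

For fixed $x$, the $\phi_j(x)$ are i.i.d. and symmetric. The density of $\theta_j^\top x$ is $O(\sqrt d/\|x\|)$, so their variance is also $O(\sqrt d/\|x\|)$. Rosenthal's inequality gives

$$\mathbb E_\Theta\mathbb E_XG(X)^{16}\lesssim\mathbb E(\sqrt d/\|X\|)^8+k^4s^{-7}\lesssim1.\tag{16}$$

**Lemma B.2.** *There is an absolute $\eta>0$ with the following property. Let $\nu$ be a law for $(T,Y)$, and let $P_0=N(0,I_d)\otimes\nu$. Let $A_1,A_2\in L_2(\nu)$ have mean zero and satisfy*

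$$n\|A_1\|_2^2\le sd\log(1+k)/32,\qquad n\|A_2\|_2^2\le\eta D.$$

*Let the laws $P_\Theta$ have densities $L_\Theta\ge1/4$ with respect to $P_0$, where*

$$n\,\mathbb E_\Theta\|L_\Theta-1-A_1G-A_2(G^2-1)\|_{L_2(P_0)}^2\to0.\tag{17}$$

*Then $\mathrm{TV}(\mathbb E_\Theta P_\Theta^n,P_0^n)\le1/4$ for large $n$.*

*Proof.* We use the following consequence of Mehler's formula. Suppose $f$ has no Hermite components of degree less than $j$, and the projection of a unit vector $\theta$ on a subspace $E$ has length $r$. Then

$$\big\|\mathbb E[f(\theta^\top X)\mid\operatorname{proj}_EX]\big\|_2\le r^j\|f(\xi)\|_2.\tag{18}$$

**Step 1: removing the diagonal.** Write $G^2=S+Q$, where

$$S=\frac1s\sum_j\phi_j^2,\qquad Q=\frac2s\sum_{j<l}\phi_j\phi_l.$$

The function $\phi^2-1$ is even and centered, so (18) applies to it with $j=2$. Since $\mathbb E(\theta_1^\top\theta_2)^2=1/d$,

$$\mathbb E_\Theta\|S-1\|_2^2\le\|\phi\|_\infty^2(1/s+1/d)\lesssim\sqrt k/d.$$

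Let $\widetilde L_\Theta=1+A_1G+A_2Q$. It integrates to one but may take negative values. Put $\chi_\Theta^2=\int(\widetilde L_\Theta-L_\Theta)^2/L_\Theta\,dP_0$. Since $D\sqrt k\le d$, condition (17) gives $n\mathbb E\chi_\Theta^2\le C\eta+o(1)$. By Cauchy–Schwarz,

$$\|\widetilde L_\Theta^{\otimes n}-L_\Theta^{\otimes n}\|_1^2\le(1+\chi_\Theta^2)^n-1.\tag{19}$$

For uniform $\theta$ and any unit vector $\theta'$, the beta law of $(\theta^\top\theta')^2$ gives

$$\mathbb P(|\theta^\top\theta'|\ge r)\le(1-r^2)^{(d-1)/2}.\tag{20}$$

Call $\Theta$ *separated* if $|\theta_j^\top\theta_l|\le\tau$ for all $j\ne l$. By (15) and (20), this has probability $1-o(1)$. Let $\mathcal A$ be the event that $\Theta$ is separated and $n\chi_\Theta^2\le\sqrt\eta$. Then $\mathbb P(\mathcal A^c)\le C\sqrt\eta+o(1)$.

Below, primes refer to a second set of directions $\Theta'$. In Steps 2 and 3 it is fixed and separated, and the bounds are uniform in it.

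**Step 2: the linear term.** Let $\lambda=d\log(1+k)/16$ and $N(\theta)=\sum_l|\theta^\top\theta_l'|^\kappa$. By (18),

$$2n\|A_1\|_2^2\langle G,G'\rangle\le\lambda\sum_jN(\theta_j).$$

For a unit vector $\theta$, let $I=\{l:(\theta^\top\theta_l')^2\ge2\tau\}$. Gershgorin's theorem gives

$$2\tau|I|\le\sum_{l\in I}(\theta^\top\theta_l')^2\le1+\tau|I|,$$

so the middle sum is at most 2. With $r=\max_l|\theta^\top\theta_l'|$, it follows from (15) that

$$N(\theta)\le sn^{-3}+2r^{\kappa-2}\mathbf 1\{r^2\ge2\tau\}.$$

Furthermore,

$$-\log(1-r^2)\ge\sum_{j\le(\kappa-2)/2}\frac{r^{2j}}j\ge r^{\kappa-2}\log(1+k).$$

Thus $\exp(2\lambda r^{\kappa-2})\le(1-r^2)^{-(d-1)/4}$. Integrating with (20) and summing over $l$,

$$\mathbb E_\theta e^{\lambda N(\theta)}\le e^{\lambda sn^{-3}}\{1+2s(1-2\tau)^{(d-1)/4}\}=1+o(1/s).$$

By independence of the $\theta_j$,

$$\mathbb E_\Theta\exp\{2n\|A_1\|_2^2\langle G,G'\rangle\}\le1+o(1).\tag{21}$$

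**Step 3: the quadratic term.** Suppose $\Theta$ is separated. Given two distinct pairs of indices, some index occurs in exactly one of them. Its direction has projection at most $2\tau$ on the span of the other directions involved. By (18) and (15), the Gram matrix of $(\phi_j\phi_l)_{j<l}$ has off-diagonal entries at most $n^{-6}\|\phi\|_\infty^3$ in absolute value. Its diagonal entries are at most $\|\phi\|_\infty^2$. Its operator norm is therefore $O(\sqrt k)$, which gives

$$\|Q\|_2^2\lesssim\sqrt k,\qquad\sum_{j<l}\langle\phi_j\phi_l,Q'\rangle^2\lesssim k.$$

Separation is invariant under sign changes of the $\theta_j$, and $\phi$ is odd. Given the directions up to sign,

$$\Xi=2n\|A_2\|_2^2\langle Q,Q'\rangle$$

is thus a quadratic Rademacher chaos with $\|\Xi\|_2\lesssim D\sqrt k/s=o(1)$. Bonami's inequality $\|\Xi\|_p\le(p-1)\|\Xi\|_2$, valid for $p\ge2$, yields

$$\mathbb E_\Theta[e^{\Xi};\ \Theta\text{ separated}]\le1+o(1).\tag{22}$$

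**Step 4: conclusion.** Since $G$ is odd and $Q$ is even,

$$\langle\widetilde L_\Theta,\widetilde L_{\Theta'}\rangle=1+\|A_1\|_2^2\langle G,G'\rangle+\|A_2\|_2^2\langle Q,Q'\rangle.$$

On separated pairs, $\|G\|_2^2\le2$ and this expression is $1+o(1)$, hence positive. Use $1+x\le e^x$, Cauchy–Schwarz, (21), and (22) to obtain

$$\big\|\mathbb E[\widetilde L_\Theta^{\otimes n}\mid\mathcal A]-1\big\|_2^2\le\frac{1+o(1)}{\mathbb P(\mathcal A)^2}-1.$$

Together with (19), this bounds the total variation distance by $C\eta^{1/4}+o(1)$. Choose $\eta$ small. ∎

### B.3 Proof of the lower bound in Theorem 4.1

Fix a smooth $\omega$ supported in $[-1,1]$, with $\int\omega=0$ and $\omega(0)=\|\omega\|_\infty=1$. Under $P_0$, let $T$ be uniform and $Y$ a random sign, with $X,T,Y$ independent. Then $\mu=0$. Let $c>0$ be a small constant.

**The randomized-trial term.** Keep $T$ uniform and independent of $X$, and put $h=(\ell/n)^{1/5}$. Consider $N\asymp1/h$ response surfaces $ch^2\omega\{(t-t_j)/h\}$ with disjoint supports in $[1/4,3/4]$. Their uniform mixture has chi-square divergence from $P_0^n$ at most

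$$N^{-1}(1+2c^2h^5)^n\le N^{-1}n^{2c^2}\to0.$$

Each has maximum $ch^2$, so the risk is at least of order $(\ell/n)^{2/5}$. This proves the claim when $D<1$.

**The confounding term.** Suppose $D\ge1$. Put $\delta=D/n$, $\bar\beta=\max(\beta,8/9)$, and

$$h_1=\delta^{1/9},\quad h_2=\delta^{5/(18\bar\beta+9)},\quad a_1=ch_1^2,\quad a_2=ch_2^{\bar\beta},\quad s=\lceil k^{-3/2}\delta^{-4/9}\rceil.$$

Since $1/n\le\delta\le n^{-3/4}$, this $s$ is in the required range. Direct calculation gives

$$a_1^2h_1=a_2^2h_2=c^2\delta^{5/9},\qquad a_1a_2=c^2\sqrt{\delta/h_2}=c^2\delta^{r_\beta}\le c^2\min(h_1,h_2)^2.\tag{23}$$

The last inequality uses $h_2^5\ge\delta$, which is equivalent to $\bar\beta\ge8/9$.

Let $\omega_j(t)=\omega\{(t-1/2)/h_j\}$, and let $\bar G$ be $G$ clipped to $[-1/(4a_2),1/(4a_2)]$. Define

$$\pi(t\mid x)=1-a_2\omega_2(t)\bar G(x),\qquad f^*(x,t)=a_1\omega_1(t)\{G(x)+a_2\omega_2(t)\}.$$

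Since $\mathbb E_XG=0$, the ADRF is $a_1a_2\omega_1\omega_2$. Its maximum is $c^2\delta^{r_\beta}$.

We check membership in $\mathcal P_\beta$. The function $\pi$ is a conditional density with values in $[3/4,5/4]$. Since $a_1\sqrt s\lesssim ck^{-3/4}$, Lemma B.1 gives $f^*(\cdot,t)\in Cc\mathcal V$ and $|f^*|\le Cc\le1/2$. By (23), the pointwise bounds in Assumption 2.5 hold with $M=Cc(1+|G|)$. By (16) and Markov's inequality, the law therefore belongs to $\mathcal P_\beta$ with prior probability at least $9/10$, provided $c$ is small.

Its density is $L_\Theta=\pi(1+yf^*)\ge1/4$. Expanding,

$$L_\Theta=1+A_1G+A_2(G^2-1)+a_2\omega_2(G-\bar G)(1+yf^*),$$

where

$$A_1=-a_2\omega_2+ya_1\omega_1(1-a_2^2\omega_2^2),\qquad A_2=-ya_1a_2\omega_1\omega_2.$$

Both coefficients have mean zero. By (23),

$$n\|A_1\|_2^2\le4c^2n\delta^{5/9}\le4c^2sd\log(1+k),\qquad n\|A_2\|_2^2\le2c^4D.$$

By (16), the left side of (17) is $O(na_2^{16})$. This tends to zero because $a_2\le\delta^{8/45}\le n^{-2/15}$.

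Lemma B.2 thus applies for small $c$. Conditioning the prior on membership in $\mathcal P_\beta$ adds at most $1/10$ to the total variation distance. Le Cam's bound gives risk at least of order $\delta^{r_\beta}$. ∎

## C REMAINING PROOFS

### C.1 Proof of Corollary 4.2

By Theorem 4.1, the randomized-trial rate is attainable exactly when

$$D=O\{n(\ell/n)^{2/(5r_\beta)}\}.$$

For $\beta\le8/9$, this reads $D=O(\ell)$. The claim follows from monotonicity of $D$ in $d$ and

$$D\asymp d\,(\log\ell)^{5/2}\ell^{-3/2}\qquad\text{for }\ell^{5/4}\le d\le\ell^3.\tag{24}$$

For $\beta>8/9$, the condition reads $D=O(n^\rho\ell^{1-\rho})$. Here we use that $D\le d$ always, and that $D\asymp d$ when $d\ge n^{\rho/2}$. ∎

### C.2 Proof of Theorem 4.3

For the upper bound, minimize $\|w-1\|_{\mathcal F}$ over $0\le w_i\le2\Lambda\mathbf 1\{T_i=0\}$, and use the clipped weighted mean. The proof of (12) applies with $h=p=1$, $U_i=0$, and $W_i=\mathbf 1\{T_i=0\}/\pi_0(X_i)$. The expected imbalance is thus $O(\sqrt{(1+D)/n})$. The outcome noise and the sampling error of $\mathbb P_nf^*(\cdot,0)$ contribute $O(n^{-1/2})$.

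For the lower bound, two constant response surfaces give order $n^{-1/2}$, so assume $D\ge1$. Let $T\in\{0,1\}$. Under $P_0$, let $T$ be a fair coin and $Y$ a random sign, with $X,T,Y$ independent. Put

$$\delta=D/n,\qquad a=c\delta^{1/4},\qquad s=\lceil k^{-3/2}\delta^{-1/2}\rceil,\qquad g=aG+a^2.$$

By Lemma B.1, $g\in Cc\mathcal V$ and $|g|\le1/4$ for small $c$. Set

$$f^*(\cdot,0)=g,\qquad f^*(\cdot,1)=0,\qquad1/\pi_0=2(1+g)\in3\mathcal V.$$

Then $\mu(0)=c^2\sqrt{D/n}$. With $B=1-2T-(1-T)Y$, which is bounded and centered under $P_0$,

$$L_\Theta=1-B\frac g{1+g}=1-aBG+a^2B(G^2-1)+O\{a^3(1+|G|^3)\},$$

and $L_\Theta\ge1/3$.

Since $sd\log(1+k)\ge n\sqrt\delta$, the coefficients $A_1=-aB$ and $A_2=a^2B$ satisfy the conditions of Lemma B.2 for small $c$. Condition (17) follows from (16) and $na^6\le n^{-1/8}$. Le Cam's bound gives order $\sqrt{D/n}$.

Root-$n$ estimation is therefore possible exactly when $D=O(1)$. By (24) and monotonicity, this is the stated condition on $d$. ∎
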